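# THE CHEBYSHEV TRANSFORMER IS MINIMAX OPTIMAL AMONG MONOTONE TRANSFORMERS OF ITS LENGTH

Claude

*Autonomous unpublished manuscript*

Minimizing the largest reflection coefficient of a lossless stepped impedance transformer, with lengths and impedances as variables, is a standard non-convex test problem of minimax optimization. We prove that the $N$-section quarter-wave Chebyshev transformer has monotone impedances, and that it is the unique global solution among all monotone transformers of total length at most $N$ quarter wavelengths, whatever the number and lengths of their sections. This holds for every $N$, impedance ratio and bandwidth, with all multiple reflections included. The proof gives explicit multipliers for a linear programming relaxation. Monotonicity cannot be omitted, and the bound on the length cannot be replaced by a bound on the number of sections. Indeed, for a fixed impedance ratio and a fixed small tolerance, the least number of sections of a monotone transformer grows logarithmically with the ratio of the band edges, while the Chebyshev design needs a linear number.

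*Key words:* Minimax, Global Optimization, Haar-Condition, Impedance Transformer, Positive Definite Functions.

## 1. Introduction

This paper is concerned with the global solution of the minimax problem

$$\text{minimize}\quad F(x)\equiv\max_{\theta\in\Omega}|\rho(x,\theta)|, \tag{1}$$

where $\rho$ is the reflection coefficient of a stepped impedance transformer. Such a transformer is a cascade of $K$ lossless transmission lines with lengths $l_k>0$ and impedances $Z_k>0$, placed between a source $Z_0=1$ and a load $Z_{K+1}=R>1$. The vector $x$ collects the $l_k$ and $Z_k$. Lengths are measured in quarter wavelengths at the centre frequency, and the frequency $\theta$ is scaled so that the centre is $\pi/2$. The band is then

$$\Omega=[\theta_0,\pi-\theta_0],\qquad 0<\theta_0<\pi/2,$$

and 100% bandwidth means $\theta_0=\pi/4$. The *length* of the transformer is $L=\sum l_k$. We call it *monotone* if $1\le Z_1\le\dots\le Z_K\le R$, and *quarter-wave* if every $l_k=1$.

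Sampled versions of (1) with $R=10$, $\theta_0=\pi/4$ and $K=3,4$ are the most demanding examples on which Hald and Madsen [8] tested their combined LP and quasi-Newton method. They show that the limit of a convergent run is a stationary point. Under the Haar-condition such a point is a strict local minimum. The transformer solutions violate this condition and lie in a smooth valley (see also [11]), so the theory does not say whether the computed network is the best one.

The natural candidate has been known since Collin [4] and Riblet [14]. It is the quarter-wave *Chebyshev transformer*, defined in (7) below. With $N$ sections it is the best $N$-section quarter-wave design, because the response of such a design is described by a polynomial. Numerical experiments with free lengths, beginning with Bandler and Macdonald [3], return to it. But once the lengths are released the response is no longer a polynomial. There are $2N$ variables and only $N+1$ active frequencies, and the alternation argument is lost.

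Some restriction on the competitors is necessary. Arbitrarily long transformers can be arbitrarily good, and so can short ones with oscillating impedances (cf. [12] and Example 2). The classical question therefore concerns monotone transformers of a given length. Solymar [16] studied it in the approximation of small reflections. In the same approximation Riblet [15], using a theorem of Eaton [6], proved that the binomial transformer is the shortest monotone, maximally flat transformer with commensurate steps. That is the limiting case of zero bandwidth. For the opposite limit of an unbounded band, the taper of Klopfenstein [9] is optimal in the same approximation. We know of no earlier solution for general $N$ on a band of positive finite width, even for small reflections.

We prove three results for the exact equations.

1. The $N$-section Chebyshev transformer is monotone, and every other monotone transformer with $L\le N$ has a larger value of $F$ (Theorem 1). The number of sections of the competitor is arbitrary.
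2. For every monotone transformer with $L\le N$ there is an $N$-section quarter-wave transformer, not necessarily monotone, whose reflection at each $\theta\in[0,\pi]$ is at most $\max\{|\rho(\theta)|,|\rho(\pi-\theta)|\}$ (Theorem 2). This covers weighted and multi-band specifications that are symmetric about the centre frequency.
3. If sections are counted instead of length, the Chebyshev transformer is far from optimal on wide bands. For small tolerances and wide bands we determine the least number of sections of a monotone transformer, up to a factor logarithmic in the tolerance (Theorem 3).

We do not decide whether the 6- and 8-variable problems of [8] have better solutions that are non-monotone or longer.

The main proof has three ingredients. Monotonicity makes the numerator of $\rho$ a positive definite function, which relaxes (1) to a linear program over probability measures. We solve the dual of this program explicitly, by a construction in the spirit of the one-sided approximations of Beurling and Selberg [7, 17]. Finally, a differential equation for the impedances shows that the solution of the relaxation comes from a monotone network.

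## 2. Details of the problem

### 2.1. The reflection coefficient

Section $k$ has the chain matrix

$$M_k=\cos(l_k\theta)\,I+i\sin(l_k\theta)\,S(Z_k),\qquad S(Z)=\begin{pmatrix}0&Z\\1/Z&0\end{pmatrix}.$$

With $M=M_1\cdots M_K$ and $v=(R^{1/2},R^{-1/2})^{\mathrm T}$, the reflection coefficient is $\rho=b/a$, where

$$a=\tfrac12(1,1)Mv,\qquad b=\tfrac12(1,-1)Mv. \tag{2}$$

Transformers that differ only by the subdivision of sections are regarded as equal.

The columns $(Z^{1/2},\pm Z^{-1/2})^{\mathrm T}$ are eigenvectors of $S(Z)$ with eigenvalues $\pm1$. Using them as a basis in each section, we obtain

$$\binom ab=H(d_0)E(l_1)H(d_1)\cdots E(l_K)H(d_K)\binom10, \tag{3}$$

where

$$d_k=\tfrac12\log\frac{Z_{k+1}}{Z_k},\qquad H(d)=\begin{pmatrix}\cosh d&\sinh d\\ \sinh d&\cosh d\end{pmatrix},\qquad E(l)=\begin{pmatrix}e^{il\theta}&0\\0&e^{-il\theta}\end{pmatrix}.$$

Each factor preserves $|a|^2-|b|^2$. Hence $|a|^2=1+|b|^2$ and

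$$|\rho|=\frac{|b|}{\sqrt{1+|b|^2}}. \tag{4}$$

Thus (1) is equivalent to minimizing $\max_\Omega|b|$. We write

$$D=\sum_k d_k=\tfrac12\log R,\qquad b_0=b(0)=\sinh D.$$

The position of junction $k$ is $t_k=l_1+\dots+l_k$, with $t_0=0$.

**Proposition 1.** *For a monotone transformer of length $L$ there is a finitely supported probability measure $\nu$ on $[-L,L]$ such that*

$$b(\theta)=b_0\int e^{is\theta}\,d\nu(s),\qquad b_0\,\nu(\{L-2t_k\})\ge d_k,\quad k=0,\dots,K. \tag{5}$$

**Proof.** All entries of the matrices $H(d_k)$ are non-negative. Multiplying out (3) therefore expresses $b$ as a non-negative combination of exponentials $e^{is\theta}$ with $s=\sum\pm l_k$. The coefficients add up to $b(0)$. The term that uses an off-diagonal entry only in $H(d_k)$ has $s=L-2t_k$, and its coefficient is $\sinh d_k\prod_{j\ne k}\cosh d_j\ge d_k$. This proves the proposition.

### 2.2. Quarter-wave transformers

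The next result is the classical synthesis theorem [14]. We include the standard proof by Schur's algorithm, since we also need uniqueness.

**Proposition 2.** *Let $P$ be a real polynomial of degree at most $N$ with $P(-x)=(-1)^NP(x)$ and $P(1)=b_0$. Then exactly one $N$-section quarter-wave transformer has $b(\theta)=P(\cos\theta)$.*

**Proof.** Put $z=e^{-2i\theta}$ and $\Delta=\operatorname{diag}(1,z)$. For a quarter-wave transformer, (3) becomes

$$\binom{A(z)}{B(z)}\equiv e^{-iN\theta}\binom ab=H(d_0)\Delta H(d_1)\cdots\Delta H(d_N)\binom10. \tag{6}$$

Here $|A|^2-|B|^2\ge1$ for $|z|\le1$. Consequently the pair $(A,B)$ has the following properties:

- $A$ and $B$ are real polynomials of degree at most $N$;
- $A$ has no zeros in $|z|\le1$, and $A(0)>0$;
- $A(z)A(1/z)-B(z)B(1/z)=1$.

By the Fejér–Riesz theorem, the polynomial $B(z)=e^{-iN\theta}P(\cos\theta)$ belongs to exactly one such pair.

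It remains to see that such a pair has exactly one factorization (6). This is clear for $N=0$. For $N\ge1$ we must take $\tanh d_0=B(0)/A(0)$, which is possible because $|B/A|<1$ in the disc. Define $A_1,B_1$ by

$$(A_1,zB_1)^{\mathrm T}=H(-d_0)(A,B)^{\mathrm T}.$$

This pair has the second and third properties, and $\deg B_1\le N-1$. The coefficient of $z^N$ in the third property shows that $\deg A_1\le N-1$. Induction now gives existence and uniqueness. Finally $B(1)=\sinh\sum d_k$, so the load is $R$. This proves Proposition 2.

Let $T_N$ be the Chebyshev polynomial and put $c=\cos\theta_0$. The *Chebyshev transformer* is the $N$-section quarter-wave transformer with

$$b(\theta)=h\,T_N\!\left(\frac{\cos\theta}{c}\right),\qquad h=\frac{b_0}{T_N(1/c)}. \tag{7}$$

It has $\max_\Omega|b|=h$. The active frequencies $\theta_0<\theta_1<\dots<\theta_N$ are given by

$$\cos\theta_j=c\cos(j\pi/N). \tag{8}$$

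They satisfy $b(\theta_j)=(-1)^jh$ and $\theta_{N-j}=\pi-\theta_j$.

### 2.3. A differential equation for the impedances

Proposition 2 says nothing about the signs of the $d_k$. To determine them for the Chebyshev transformer we keep $h$ fixed and narrow the band continuously, letting the load vary.

Put $y_k=\log Z_k$, so that $y_0=0$, and write $Y=y_{N+1}$. Define $\gamma_0=\gamma_{N+1}=0$ and

$$\gamma_k=\frac{2}{\sinh Y}\sum_{j=1}^N\sinh\big(y_{\min(j,k)}\big)\,\sinh\big(Y-y_{\max(j,k)}\big),\qquad 1\le k\le N. \tag{9}$$

Consider the initial value problem

$$\begin{aligned}&\frac{d}{d\tau}(y_{k+1}-y_k)=\gamma_k+\gamma_{k+1},\qquad k=0,\dots,N,\\ &y_1=\dots=y_N=Y/2=\operatorname{arsinh}h\quad\text{at }\tau=0.\end{aligned} \tag{10}$$

**Proposition 3.** *The solution of (10) exists for all $\tau\ge0$. The quarter-wave transformer with impedances $e^{y_k(\tau)}$ and load $e^{Y(\tau)}$ has*

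$$b(\theta,\tau)=h\,T_N(e^\tau\cos\theta). \tag{11}$$

*At $\tau=\log(1/c)$ it is the Chebyshev transformer, and $1<Z_1<\dots<Z_N<R$.*

**Proof.** Take the maximal solution in the open set where $0<y_k<Y$ for $1\le k\le N$. In this set $\gamma_1,\dots,\gamma_N>0$, so every difference $y_{k+1}-y_k$ is strictly increasing. The equations and the initial values are invariant under $y_k\mapsto Y-y_{N+1-k}$. By uniqueness $y_k=Y-y_{N+1-k}$ for all $\tau$, and we may define

$$\eta=\sum_{j=1}^N\frac{\sinh(Y-y_j)}{\sinh Y}=\sum_{j=1}^N\frac{\sinh y_j}{\sinh Y}.$$

We verify (11) by a zero-curvature calculation of the kind used for integrable systems. Put $J=\operatorname{diag}(1,-1)$, $S_k=S(e^{y_k})$, and for $0\le k\le N$

$$\alpha_k=\sum_{j=1}^k\gamma_j,\qquad W_k=\eta S_0-\sum_{j=1}^kS_j,\qquad \Lambda_k=\alpha_kJ+i\cot\theta\,W_k.$$

From (10), $\dot y_k=\alpha_{k-1}+\alpha_k$ for $1\le k\le N$, and $\dot Y=2\alpha_N$. We have

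$$S_k^2=I,\qquad S_kJ=-JS_k,\qquad \dot S_k=\dot y_kJS_k,\qquad S_kS_j-S_jS_k=2\sinh(y_k-y_j)J.$$

The identity

$$\sinh y_k\sinh(Y-y_j)-\sinh Y\sinh(y_k-y_j)=\sinh y_j\sinh(Y-y_k)$$

and (9) then give

$$S_kW_k-W_kS_k=2\Big(\eta\sinh y_k-\sum_{j=1}^k\sinh(y_k-y_j)\Big)J=\gamma_kJ.$$

Since $W_{k-1}=W_k+S_k$, it follows that $W_{k-1}S_k-S_kW_k=I-\gamma_kJ$. For $M_k=\cos\theta\,I+i\sin\theta\,S_k$ and $0<\theta<\pi$ we therefore find

$$\begin{aligned}\Lambda_{k-1}M_k-M_k\Lambda_k&=-\gamma_k\cos\theta\,J+i\dot y_k\sin\theta\,JS_k+i\cot\theta\cos\theta\,S_k-\cos\theta\,(I-\gamma_kJ)\\&=(\partial_\tau+\cot\theta\,\partial_\theta)M_k.\end{aligned}$$

The product rule telescopes, and

$$(\partial_\tau+\cot\theta\,\partial_\theta)M=\Lambda_0M-M\Lambda_N. \tag{12}$$

Next we treat the two ends. Summing

$$\sinh Y\cdot S_j=\sinh(Y-y_j)\,S_0+\sinh y_j\,S_{N+1}$$

over $j$ gives $W_N=-\eta S_{N+1}$. With $v=(e^{Y/2},e^{-Y/2})^{\mathrm T}$ we obtain

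$$(1,-1)\Lambda_0=-i\eta\cot\theta\,(1,-1),\qquad \Lambda_Nv=\alpha_NJv-i\eta\cot\theta\,v,\qquad \dot v=\alpha_NJv.$$

These terms cancel when (12) is inserted in (2), so $(\partial_\tau+\cot\theta\,\partial_\theta)b=0$. Thus $b$ is constant along the curves $e^\tau\cos\theta=\text{const}$.

At $\tau=0$ the transformer is a single line of length $N$ and impedance $e^{Y/2}$, and $b=h\cos N\theta$. This proves (11) where $|e^\tau\cos\theta|<1$. By analyticity it holds for all $\theta$.

Setting $\theta=0$ gives $\sinh(Y/2)=hT_N(e^\tau)$, so $Y$ is bounded on bounded intervals of $\tau$. The $y_k$ remain ordered, and $y_1$ and $Y-y_N$ remain at least $\operatorname{arsinh}h$. On bounded intervals the solution therefore stays in a compact part of the open set, and it exists for all $\tau\ge0$.

At $\tau=\log(1/c)>0$ the load is $R$ and (11) is (7). All differences $y_{k+1}-y_k$ are then positive. This proves Proposition 3.

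## 3. Optimality properties

### 3.1. The multipliers

Write $N=2n+\sigma$ with $\sigma\in\{0,1\}$, and let

$$\Gamma_N=\{-N,-N+2,\dots,N\}$$

be the set of exponents $s$ that occur for $N$-section quarter-wave transformers. For a parameter $\beta\ge1$ and real $s$ define

$$\kappa(\theta)=\frac{2\theta-\beta\sin2\theta}{2\pi},\qquad G_s(\theta)=(1-\kappa(\theta))\cos s\theta+(-1)^N\kappa(\theta)\cos s(\pi-\theta). \tag{13}$$

For $\beta=1$ the weight $1-\kappa$ is, after scaling, the Fourier transform of Selberg's minorant $\sin^2\pi t/(\pi^2t^2(1-t^2))$.

Since $\kappa(\pi-\theta)=1-\kappa(\theta)$, we have $G_s(\pi-\theta)=(-1)^NG_s(\theta)$. The cosine maps the strip $0<\operatorname{Re}\theta<\pi$ conformally onto the plane cut along $(-\infty,-1]$ and $[1,\infty)$, and $\theta\mapsto\pi-\theta$ changes its sign. Hence

$$G_s(\theta)=\cos^\sigma\!\theta\;g_s(\cos^2\theta), \tag{14}$$

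where $g_s$ is analytic off $[1,\infty)$, real on $(-\infty,1)$, and continuous up to each side of the cut. Also $g_s(1)=G_s(0)=1$.

**Lemma 1.** *Let $|s|\le N$ and $\beta\ge1$. Let $q$ be the polynomial of degree at most $n$ that interpolates $g_s$ at $n+1$ distinct points $u_0,\dots,u_n$ of $[0,1)$. Then $q(1)\ge1$, with equality if and only if $s\in\Gamma_N$.*

**Proof.** If $s\in\Gamma_N$, then $G_s(\theta)=\cos s\theta=T_{|s|}(\cos\theta)$. So $g_s$ is a polynomial of degree at most $n$, and $q(1)=g_s(1)=1$.

Suppose that $s\notin\Gamma_N$. Then $|s|<N$ and $(-1)^N\cos\pi s<1$. Rewrite (13) as

$$G_s(\theta)=\cos s\theta-\big(1-(-1)^N\cos\pi s\big)\kappa(\theta)\cos s\theta+(-1)^N\sin\pi s\;\kappa(\theta)\sin s\theta.$$

The upper side of the cut at $t=\cosh^2y$, $y>0$, corresponds to $\theta=-iy$. There

$$\kappa(-iy)=i\,\frac{\beta\sinh2y-2y}{2\pi},$$

and the first and third terms of $G_s$ are real. Because $\beta\ge1$, we obtain

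$$\operatorname{Im}g_s(t+i0)=-\big(1-(-1)^N\cos\pi s\big)\,\frac{\beta\sinh2y-2y}{2\pi}\,\frac{\cosh sy}{\cosh^\sigma y}<0. \tag{15}$$

In the strip we have $G_s(\theta)=O(e^{(|s|+2)|\operatorname{Im}\theta|})$ and $e^{|\operatorname{Im}\theta|}\le2|\cos\theta|+1$. Thus

$$g_s(t)=O\big(|t|^{(|s|+2-\sigma)/2}\big)\quad\text{as }|t|\to\infty,$$

and the exponent is less than $n+1$.

Put $\omega(t)=\prod_j(t-u_j)$. For $\max_j u_j<u<1$, Hermite's remainder formula is

$$\frac{g_s(u)-q(u)}{\omega(u)}=\frac1{2\pi i}\oint\frac{g_s(t)\,dt}{(t-u)\,\omega(t)}.$$

Expand the contour to a large circle and the two sides of the cut. By the growth estimate the contribution of the circle tends to zero. Hence

$$\frac{q(u)-g_s(u)}{\omega(u)}=\frac1\pi\int_1^\infty\frac{-\operatorname{Im}g_s(t+i0)}{(t-u)\,\omega(t)}\,dt.$$

By (15) the right-hand side is positive and increasing in $u$. Letting $u\uparrow1$ gives $q(1)>g_s(1)=1$, and the lemma is proved.

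We can now solve the linear programming relaxation suggested by Proposition 1.

**Lemma 2.** *Let $\nu$ be a probability measure on $[-N,N]$, and put $f(\theta)=\int e^{is\theta}d\nu(s)$. Then*

$$\max_{0\le j\le N-1}|f(\theta_j)|\ge\frac1{T_N(1/c)}, \tag{16}$$

*with equality if and only if $f(\theta)\equiv T_N(\cos\theta/c)/T_N(1/c)$.*

**Proof.** Take $u_j=\cos^2\theta_j$, $j=0,\dots,n$, so that $1>u_0>\dots>u_n\ge0$. The $j$th Lagrange polynomial for these points has the sign $(-1)^j$ at $1$. If $\sigma=1$, then $\cos\theta_j>0$ for all $j\le n$. Hence there are numbers $\lambda_j>0$ such that every polynomial $q$ of degree at most $n$ satisfies

$$q(1)=\sum_{j=0}^n(-1)^j\lambda_j\cos^\sigma\!\theta_j\;q(u_j). \tag{17}$$

Choosing $q$ so that $\cos^\sigma\!\theta\;q(\cos^2\theta)=T_N(\cos\theta/c)$ shows that $\sum\lambda_j=T_N(1/c)$.

By (14), (17) and Lemma 1,

$$\varphi(s)\equiv\sum_{j=0}^n(-1)^j\lambda_jG_s(\theta_j)\ge1\quad\text{for }|s|\le N, \tag{18}$$

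with equality exactly on $\Gamma_N$.

Now choose $\beta=2\theta_0/\sin2\theta_0>1$. Since $t/\sin t$ increases on $(0,\pi)$, we have $\kappa(\theta_0)=0$ and $0<\kappa(\theta_j)\le\frac12$ for $1\le j\le n$. In (18) the weight $\lambda_j$ is divided between the frequencies $\theta_j$ and $\theta_{N-j}$, in the proportions $1-\kappa(\theta_j)$ and $\kappa(\theta_j)$. Therefore

$$\varphi(s)=\sum_{j=0}^{N-1}(-1)^j\mu_j\cos s\theta_j,\qquad \mu_j>0,\qquad \sum_j\mu_j=T_N(1/c).$$

Integrating against $\nu$ gives

$$1\le\int\varphi\,d\nu=\sum_{j=0}^{N-1}(-1)^j\mu_j\operatorname{Re}f(\theta_j)\le T_N(1/c)\max_{0\le j\le N-1}|f(\theta_j)|,$$

which is (16).

Suppose that equality holds. Then $\nu$ is supported on $\Gamma_N$, and $f(\theta_j)=(-1)^j/T_N(1/c)$ for $j\le N-1$. The support condition gives $f(\pi-\theta)=(-1)^N\overline{f(\theta)}$, so the same formula holds for $j=N$. It also shows that $e^{iN\theta}f(\theta)$ is a polynomial of degree at most $N$ in $e^{2i\theta}$. The $N+1$ values determine this polynomial, and so $f(\theta)\equiv T_N(\cos\theta/c)/T_N(1/c)$. The converse is immediate. This proves Lemma 2.

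In the language of antennas, Lemma 2 says that on the side-lobe region $\Omega$ the equally spaced array of Dolph [5] is optimal among all non-negative excitations of the same aperture.

### 3.2. Global optimality results

**Theorem 1.** *Let $N\ge1$, $R>1$ and $0<\theta_0<\pi/2$. Among all monotone transformers of length at most $N$, with any number of sections, the $N$-section Chebyshev transformer is the unique solution of (1). The minimum is*

$$F^*=\frac{R-1}{\sqrt{(R-1)^2+4R\,T_N(1/\cos\theta_0)^2}}. \tag{19}$$

*The same holds if $\Omega$ is replaced by any closed subset containing $\theta_0,\dots,\theta_{N-1}$.*

**Proof.** By Proposition 3 the Chebyshev transformer belongs to the class, and it has $\max_\Omega|b|=h$. By Proposition 1 and Lemma 2, every member of the class has $\max_{j\le N-1}|b(\theta_j)|\ge h$. Formula (19) follows from (4), (7) and $b_0=(R-1)/(2\sqrt R)$.

Suppose that a member of the class attains the bound. By Lemma 2 its function $b$ is (7). Its measure $\nu$ is therefore supported on $\Gamma_N$ and has positive mass at $\pm N$. Thus $L=N$.

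By (5), every junction with $d_k>0$ has $N-2t_k\in\Gamma_N$, so $t_k$ is an integer. The transformer is consequently an $N$-section quarter-wave transformer. By Proposition 2 it is the Chebyshev transformer, and the theorem is proved.

Theorem 1 also determines, to within one quarter wavelength, how long a monotone transformer must be. Let $0<\epsilon<1$, and let $N$ be the least integer with $T_N(1/c)\ge1/\epsilon$. The requirement $\max_\Omega|b|\le\epsilon b_0$ is met by a monotone transformer of length $N$, and by none of length at most $N-1$.

The interpolation points in Lemma 1 are arbitrary. This leads to a comparison at all frequencies at once.

**Theorem 2.** *Let $\rho$ be the reflection coefficient of a monotone transformer of length at most $N$. There is an $N$-section quarter-wave transformer with the same source and load, not necessarily monotone, whose reflection coefficient $\tilde\rho$ satisfies*

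$$|\tilde\rho(\theta)|\le\max\{|\rho(\theta)|,|\rho(\pi-\theta)|\},\qquad 0\le\theta\le\pi.$$

**Proof.** Take $\beta=1$. Then $\kappa$ increases from $0$ to $1$ on $[0,\pi]$. With $\nu$ from Proposition 1, put $g=b_0\int g_s\,d\nu(s)$. Then $g(1)=b_0$ and

$$\cos^\sigma\!\theta\;g(\cos^2\theta)=(1-\kappa(\theta))\operatorname{Re}b(\theta)+(-1)^N\kappa(\theta)\operatorname{Re}b(\pi-\theta). \tag{20}$$

The real polynomials $p$ of degree at most $n$ with $p(1)=b_0$ form an affine space of dimension $n$. In this space consider the closed convex sets

$$C_u=\{p:\ |p(u)|\le|g(u)|\},\qquad 0\le u<1.$$

If $q$ interpolates $g$ at $n+1$ distinct points of $[0,1)$, then $q(1)\ge b_0$ by Lemma 1. So $b_0q/q(1)$ lies in the corresponding $n+1$ sets. The intersection of these sets is also compact. By Helly's theorem all the $C_u$ have a common element $p$.

Apply Proposition 2 to $P(x)=x^\sigma p(x^2)$. By (20), the resulting transformer has

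$$|\tilde b(\theta)|\le\max\{|b(\theta)|,|b(\pi-\theta)|\}.$$

The theorem follows from (4).

### 3.3. The number of sections

In [8] the number of sections is fixed and the total length is free. We show that on wide bands this leads to a very different answer.

Let $r=(\pi-\theta_0)/\theta_0$ be the ratio of the band edges. Let $K^*(R,\epsilon,r)$ be the least number of sections of a monotone transformer, of any length, with $\max_\Omega|b|\le\epsilon b_0$. For fixed $\epsilon$ and $r\to\infty$, the Chebyshev transformer needs asymptotically $(r/\pi)\operatorname{arcosh}(1/\epsilon)$ sections.

The next theorem adapts two known ideas to the exact network equations. These are random thinning, as for antenna arrays [10], and the lower bound for small-bias probability spaces [1, 2].

**Theorem 3.** *For every $R>1$ there are positive constants $\epsilon_0,c_1,c_2$ such that, for $0<\epsilon\le\epsilon_0$ and $r\ge\epsilon^{-2}$,*

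$$c_1\frac{\log r}{\epsilon^2\log(1/\epsilon)}\le K^*(R,\epsilon,r)\le c_2\frac{\log r}{\epsilon^2}.$$

**Proof.** We take $\epsilon_0\le\frac12$ and write $C$ for constants that depend only on $R$.

For the upper bound, start from the shortest Chebyshev transformer with $h\le\epsilon b_0/2$. Since $\operatorname{arcosh}(1/c)\ge\theta_0=\pi/(r+1)$, its length satisfies

$$N\le1+\frac{r+1}{\pi}\log\frac4\epsilon\le Cr^2.$$

Put

$$X(t)=\begin{pmatrix}0&e^{2it\theta}\\e^{-2it\theta}&0\end{pmatrix}.$$

Then $\|X(t)\|=1$ and $E(t)H(d)E(-t)=\exp(dX(t))$. By (3), $|b|$ is the modulus of the $(2,1)$ entry of the ordered product $\prod_k\exp(d_kX(t_k))$.

By Proposition 3 all $d_k$ are positive. Let $t(\xi)$ be the non-decreasing step function on $[0,D]$ that equals $t_k$ on an interval of length $d_k$. The ordered product is $U(D)$, where

$$U'(\xi)=U(\xi)X(t(\xi)),\qquad U(0)=I.$$

Divide $[0,D]$ into $m$ intervals of length $\delta=D/m$. Choose $\xi_i$ uniformly in the $i$th interval, independently, and put

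$$V=\prod_{i=1}^m\exp\big(\delta X(t(\xi_i))\big).$$

Then $|V_{21}|=|\hat b|$, where $\hat b$ belongs to the monotone transformer with a step $\delta$ at each position $t(\xi_i)$. This transformer has load $R$, fewer than $m$ sections, and length at most $N$.

The mean of the $i$th factor of $V$ and the propagator of $U$ over the $i$th interval both equal $I+\int X(t(\xi))\,d\xi+O(\delta^2)$, the integral being over that interval. Both have norm at most $e^\delta$. By independence and telescoping,

$$\|\mathbb EV-U(D)\|\le C/m.$$

Changing one $\xi_i$ changes $V$ by at most $C/m$. The bounded differences inequality [13] states that a real function of $m$ independent variables, changed by at most $\zeta$ by each of them, deviates from its mean by more than $w$ with probability at most $2\exp(-2w^2/(m\zeta^2))$. Apply it to the real and imaginary parts of $V_{21}$. For $m\ge C/\epsilon$ and each fixed $\theta$ we obtain

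$$\Pr\big(|V_{21}-U(D)_{21}|>\epsilon b_0/4\big)\le4\exp(-m\epsilon^2/C).$$

A grid in $\Omega$ of spacing at most $\epsilon/(4N)$ needs at most $Cr^3$ points. Hence, for $m=\lceil c_2\epsilon^{-2}\log r\rceil$ with $c_2$ large enough, some choice of the $\xi_i$ gives $|\hat b|\le3\epsilon b_0/4$ on the whole grid. By Proposition 1, $|\hat b'|\le Nb_0$. Thus $|\hat b|\le\epsilon b_0$ on $\Omega$, which proves the upper bound.

For the lower bound, consider a monotone transformer with $K$ sections and $|b|\le\epsilon b_0$ on $\Omega$. By (5), its measure $\nu$ gives mass at least $\mu=D/\sinh D$ to a set of $K+1$ points. The $p$-fold convolution of $\nu$ then gives mass at least $\mu^p$ to a set of at most $\binom{K+p}{p}$ points. By the Cauchy–Schwarz inequality, the sum of the squares of its atoms is at least $\mu^{2p}/\binom{K+p}{p}$.

Put $\Theta=\pi-\theta_0=r\theta_0$. The triangular probability density on $[-\Theta,\Theta]$ has a non-negative Fourier transform. Since $|b|$ is even and at most $b_0$, we get

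$$\frac{\mu^{2p}}{\binom{K+p}{p}}\le\frac1\Theta\int_{-\Theta}^{\Theta}\Big(1-\frac{|\theta|}\Theta\Big)\Big|\frac{b(\theta)}{b_0}\Big|^{2p}d\theta\le\frac2r+\epsilon^{2p}.$$

Take $p=\lfloor\log r/(2\log(1/\epsilon))\rfloor\ge1$. The right-hand side is then at most $3\epsilon^{2p}$. Since $\binom{K+p}{p}\le(e(K+p)/p)^p$, it follows that

$$\frac{K+p}{p}\ge\frac{\mu^2}{3e\,\epsilon^2}.$$

If $\epsilon_0^2\le\mu^2/(6e)$, this gives $K\ge p\mu^2/(6e\,\epsilon^2)$. Finally $p\ge\log r/(4\log(1/\epsilon))$, which completes the proof.

Fix $R$ and $\epsilon\le\epsilon_0$, and let $r\to\infty$. The Chebyshev transformer with $K^*=O(\log r)$ sections has $h/b_0\to1$. It is asymptotically no better than connecting the load directly, while another design with equally many sections attains $\epsilon$.

## 4. Examples

**Example 1.** Take $R=10$ and 100% bandwidth, as in Examples 6 and 7 of [8]. Then $T_3(1/c)=5\sqrt2$ and $T_4(1/c)=17$. By Theorem 1, the global minimum of (1) subject to the linear constraints

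$$1\le Z_1\le\dots\le Z_K\le10,\qquad l_1+\dots+l_K\le N$$

is, for every $K\ge N$,

$$F^*=\frac9{\sqrt{2081}}\approx0.19729\quad(N=3),\qquad F^*=\frac9{\sqrt{11641}}\approx0.08342\quad(N=4).$$

The computations in [8] use 11 sample frequencies. The values above apply to the full band, and to any sample from it that contains the frequencies $\theta_0,\dots,\theta_{N-1}$ of (8).

**Example 2.** Monotonicity cannot be omitted from Theorem 1. This is the known effect behind short-step transformers [12].

Fix any $L>0$ and let $K\ge2L$ be even. Proposition 2, with $\theta$ replaced by $L\theta/K$, gives a transformer with $K$ sections of length $L/K$ and

$$b(\theta)=b_0\left(1-\frac{\sin^2(L\theta/K)}{\sin^2(L\pi/K)}\right)^{K/2}.$$

By the concavity of the sine, $|b|\le b_0(1-\theta_0^2/\pi^2)^{K/2}$ on $\Omega$. This tends to $0$ as $K\to\infty$, although the length remains $L$.

**Example 3.** Even at 100% bandwidth, the condition $L\le N$ cannot be replaced by $K\le N$.

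Take $K=2$, $l_1=1$, $l_2=2$, $Z_1=R^{1/3}$ and $Z_2=R^{2/3}$. By (3), $b/b_0\to\cos\theta\cos2\theta$ uniformly as $R\to\infty$. The largest modulus of this limit on $[\pi/4,3\pi/4]$ is $\sqrt6/9\approx0.272$. The two-section Chebyshev transformer has $h/b_0=1/3$. For large $R$ it is therefore beaten by a monotone design with two sections.

## 5. Conclusion

For every $N$, impedance ratio and bandwidth, the quarter-wave Chebyshev transformer is the unique global minimax solution among monotone transformers of length at most $N$ quarter wavelengths (Theorem 1). Although the problem is non-convex and its solution is not of Haar type, optimality in this class is certified by the explicit multipliers of a linear program.

For specifications symmetric about the centre frequency, the best $N$-section quarter-wave design is at least as good as any member of the same class (Theorem 2). If the cost is the number of sections, then for a fixed impedance ratio and a fixed small tolerance, free lengths reduce it from linear to logarithmic in the ratio of the band edges. No monotone design does better in order of growth (Theorem 3).

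It remains open to find the exact monotone optimum for every length, and to decide for which $N$, $R$ and $\theta_0$ the Chebyshev transformer is optimal among all $N$-section transformers.

## References

[1] N. Alon, "Perturbed identity matrices have high rank: proof and applications", *Combinatorics, Probability and Computing* 18 (2009) 3–15.

[2] N. Alon, O. Goldreich, J. Håstad and R. Peralta, "Simple constructions of almost $k$-wise independent random variables", *Random Structures and Algorithms* 3 (1992) 289–304.

[3] J.W. Bandler and P.A. Macdonald, "Cascaded noncommensurate transmission-line networks as optimization problems", *IEEE Transactions on Circuit Theory* CT-16 (1969) 391–394.

[4] R.E. Collin, "Theory and design of wide-band multisection quarter-wave transformers", *Proceedings of the IRE* 43 (1955) 179–185.

[5] C.L. Dolph, "A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level", *Proceedings of the IRE* 34 (1946) 335–348.

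[6] J.E. Eaton, "Minimal positive polynomials", *IRE Transactions on Microwave Theory and Techniques* MTT-8 (1960) 171.

[7] S.W. Graham and J.D. Vaaler, "A class of extremal functions for the Fourier transform", *Transactions of the American Mathematical Society* 265 (1981) 283–302.

[8] J. Hald and K. Madsen, "Combined LP and quasi-Newton methods for minimax optimization", *Mathematical Programming* 20 (1981) 49–62.

[9] R.W. Klopfenstein, "A transmission line taper of improved design", *Proceedings of the IRE* 44 (1956) 31–35.

[10] Y.T. Lo, "A mathematical theory of antenna arrays with randomly spaced elements", *IEEE Transactions on Antennas and Propagation* AP-12 (1964) 257–268.

[11] K. Madsen and H. Schjaer-Jacobsen, "Singularities in minimax optimization of networks", *IEEE Transactions on Circuits and Systems* CAS-23 (1976) 456–460.

[12] G.L. Matthaei, "Short-step Chebyshev impedance transformers", *IEEE Transactions on Microwave Theory and Techniques* MTT-14 (1966) 372–383.

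[13] C. McDiarmid, "On the method of bounded differences", in: J. Siemons, ed., *Surveys in combinatorics* (Cambridge University Press, Cambridge, 1989) 148–188.

[14] H.J. Riblet, "General synthesis of quarter-wave impedance transformers", *IRE Transactions on Microwave Theory and Techniques* MTT-5 (1957) 36–43.

[15] H.J. Riblet, "A general theorem on an optimum stepped impedance transformer", *IRE Transactions on Microwave Theory and Techniques* MTT-8 (1960) 169–170.

[16] L. Solymar, "Some notes on the optimum design of stepped transmission-line transformers", *IRE Transactions on Microwave Theory and Techniques* MTT-6 (1958) 374–378.

[17] J.D. Vaaler, "Some extremal functions in Fourier analysis", *Bulletin of the American Mathematical Society* 12 (1985) 183–216.
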